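# Curved neurons for approximating optimal value functions in MPC

Claude

*Autonomous unpublished manuscript*

***Abstract.*** **For scalar states, networks with one hidden layer and quadratic inputs can exactly describe the optimal value function of linear model predictive control (MPC). Their neurons may switch along curved surfaces, which looks superfluous because the value function has polyhedral regions. We show that this ability is decisive for approximation in higher dimensions. For every state dimension $n$, a layer of $w$ rectifier neurons achieves the uniform error $O(w^{-2})$. Neurons with planar kinks are in general limited to an exponent that tends to $1/2$ as $n$ grows. With tanh or softplus activations, $O(\log^{2n}(1/\varepsilon))$ neurons reach the error $\varepsilon$, whereas rectifiers in general need a power of $1/\varepsilon$ once $n\ge3$. The upper bounds hold for all continuous piecewise polynomials on polytopes, including the Q-function and the control law.**

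## I. Introduction

The optimal value function (OVF) of linear MPC is piecewise quadratic (PWQ) on a polyhedral partition [2]. Teichrib and Schulze Darup [1] matched a network architecture to this structure. They feed the state and all products of two of its entries into one hidden layer of rectified linear units (ReLU). For scalar states, this describes the OVF and the Q-function exactly.

Quadratic inputs let a neuron produce quadratic pieces, and they also let it switch along a quadric. In [1], the second effect is set aside as unhelpful for polyhedral partitions. This is reasonable for exact descriptions, in which every curved kink has to cancel. Learning, however, aims at a small error for a given width. We therefore ask: *do curved neurons help to approximate a function whose regions are all polyhedral?*

They do, and by a large margin. Our main result is that the architecture from [1] approximates every OVF with error $O(w^{-2})$, where $w$ is the width. The exponent does not depend on the state dimension $n$, although the constant does. Under a simple coupling condition on the constraints, networks without curved neurons have an error of at least $c\,w^{-(n+4)/(2n-4)}$. We further show that smooth activations such as tanh give the error $O(\exp(-c\,w^{1/(2n)}))$. Under the same condition, ReLU cannot beat a fixed power of $w$ for $n\ge3$, whatever the weights. Thus, the activation that reproduces the PWQ structure needs superpolynomially more neurons than one that does not.

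Exact descriptions for general $n$ are known for richer architectures. Max-out neurons with quadratic inputs suffice [3], and each of them can be replaced by two hidden ReLU layers [4]. The optimal depth for powers of ReLU is determined in [5]. For one hidden ReLU layer with ordinary inputs, the sharp $L^2$ rate on the associated variation space is $w^{-1/2-3/(2n)}$ [6]. For quadratic neurons, an advantage is known for radial targets [7], and general approximation properties are studied in [8].

Closest to our constructions is work on sums of Gaussians, which match the algebraic rates of wavelets [9] and, in $L^2(\mathbb R^2)$, of curvelets [10]. For piecewise analytic functions on an interval, Darrow [11] determined the optimal rate $\exp(-(\kappa+o(1))\sqrt w)$. To our knowledge, neither the dimension-free ReLU rate nor the polylogarithmic width on polyhedral partitions with $n\ge2$ has been obtained before.

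Section II fixes notation and collects tools. Section III contains the constructions, followed by the lower bounds. Section IV applies them to an example, and Section V lists what remains open.

## II. Preliminaries and background

### A. Networks with quadratic inputs

With the inputs from [1], a network with one hidden layer of width $w$ and activation $g$ computes

$$\Phi(x)=c_0+\sum_{j=1}^w c_j\,g(q_j(x)),\tag{1}$$

where the $q_j$ are arbitrary *quadratics*, i.e., polynomials of degree at most two. ReLU refers to $g(t)=\max\{0,t\}$. We say that $g$ has an *exponential tail* if

$$g(t)=g_0+(g_1+o(1))\,e^{g_2t}\quad\text{as }t\to-\infty$$

with $g_1\ne0$ and $g_2>0$. Examples are tanh, the logistic function, softplus, and ELU.

A neuron is *flat* if $q_j$ is a product of two affine functions. A quadratic that vanishes on an open piece of a hyperplane is such a product. Hence, a ReLU neuron with a planar kink is flat, and one without a kink only contributes a quadratic. All neurons constructed in [1] are of these two types. We call the remaining ones *curved*.

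By a *spline* on a full-dimensional polytope $\mathcal D\subset\mathbb R^n$, we mean a continuous function that is polynomial on each of finitely many full-dimensional polytopes covering $\mathcal D$. We write

$$E_w(f;g):=\inf_\Phi\ \sup_{x\in\mathcal D}|f(x)-\Phi(x)|,$$

where $\Phi$ ranges over all networks (1). Constants $c,C>0$ may depend on the target and may change from line to line. They never depend on the width or the weights.

### B. Model predictive control

We consider linear dynamics $x^+=Ax+Bu$, polytopic constraints, a convex quadratic terminal cost, and the stage cost $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q\succeq0$ and $R\succ0$. The feasible sets $\mathcal F_N$ are assumed to be full-dimensional. The OVF $V_N$ and the entries of the optimal control law $\pi$ are then splines on $\mathcal F_N$ [2]. The Q-function is

$$Q_N(x,u)=\ell(x,u)+V_{N-1}(Ax+Bu).$$

Let $\zeta$ denote the deviation of the input sequence from the unconstrained optimum. Eliminating the predicted states gives

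$$V_N(x)=q_0(x)+\min_\zeta\{\zeta^\top H\zeta \mid G\zeta+\bar y(x)\le0\},\tag{2}$$

where $q_0$ is a quadratic, $H\succ0$, and $\bar y$ is affine.

### C. Auxiliary results

Let $\|p\|$ be the Euclidean norm of the coefficients of a polynomial $p$. We use four standard facts.

**(F1)** For a feasible system of linear equations and inequalities, the distance of any point from the solution set is at most a constant times its largest constraint violation [19].

**(F2)** If $p\neq0$ has degree at most $d$, then $\{y\in[-1,1]^k : |p(y)|\le t\|p\|\}$ has volume at most $C_{k,d}\,t^{1/d}$ [20].

**(F3)** Let $f_1,f_2$ be continuous semialgebraic functions on a compact semialgebraic set such that $f_2=0$ implies $f_1=0$. Then, $|f_1|^\kappa\le C|f_2|$ for some $\kappa\in\mathbb N$ [21, Cor. 2.6.7].

**(F4)** On the unit ball $\mathbb B$, every $f\in W^{1,2}(\mathbb B)$ has $L^2$ distance at most $C_n\|f\|_{W^{1,2}}/k$ from the polynomials of degree at most $k$ (see, e.g., [18, Prop. 2.5]).

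## III. Curved neurons for PWQ functions

### A. Problem specification

We split our question into two problems.

**Problem 1.** Bound $E_w(V_N;g)$ and $E_w(Q_N;g)$ from above for arbitrary $n$.

**Problem 2.** Decide whether the resulting rates can be reached without curved neurons, and whether ReLU can match smooth activations.

Both solutions to Problem 1 rest on one observation. Exponentials of quadratics are closed under multiplication. A product of Gaussians, each adapted to a different facet of the partition, therefore depends on a single preactivation, whose level sets are curved.

### B. Solution to Problem 1 for ReLU

We expand splines into Gaussian series with rapidly decaying coefficients. The resulting class is an anisotropic relative of Meyer's bump algebra [12]. We begin with an indicator function.

**Lemma 1.** *There are $a_k,t_k\in\mathbb R$ and $\sigma_k\in(0,1]$ such that*

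$$\mathbf 1_{[0,1]}(t)=\sum_k a_k\,e^{-(t-t_k)^2/\sigma_k^2}\tag{3}$$

*for almost every $t\in\mathbb R$, and $\sum_k|a_k|^{1/3}\sigma_k^\beta<\infty$ for every $\beta>0$.*

*Proof.* Let $\gamma_\sigma(t):=e^{-t^2/\sigma^2}/(\sigma\sqrt\pi)$, so that $\gamma_\sigma*\gamma_\tau=\gamma_{\sqrt{\sigma^2+\tau^2}}$. For a signed measure $\mu$, let $\|\mu\|_*:=\int e^{|t|}\,d|\mu|(t)$. We first expand $\gamma_1*\mu_0$ for an arbitrary $\mu_0$ with $\|\mu_0\|_*<\infty$.

Put $\tau_i:=2^{-i}$, $s_0:=1$, and $s_i^2:=s_{i-1}^2-\tau_i^2\ge2/3$. Let $\delta_i:=\vartheta\tau_i$, where $\vartheta\in(0,1)$ is fixed below. Given $\mu_{i-1}$, move the mass of each interval $[j\delta_i,(j+1)\delta_i)$ to its left end. This yields a measure $\nu_i$ with point masses $\nu_{ij}$, $j\in\mathbb Z$. With $\mu_i:=\gamma_{\tau_i}*(\mu_{i-1}-\nu_i)$, we have

$$\gamma_{s_{i-1}}*\mu_{i-1}=\gamma_{s_{i-1}}*\nu_i+\gamma_{s_i}*\mu_i.\tag{4}$$

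For $|t-t'|\le\delta_i$,

$$\|\gamma_{\tau_i}(\cdot-t)-\gamma_{\tau_i}(\cdot-t')\|_*\le e^{|t|+1}\delta_i\|\gamma_{\tau_i}'\|_*\le C\vartheta e^{|t|}.$$

Thus, $\|\mu_i\|_*\le\|\mu_{i-1}\|_*/8$ for a suitable $\vartheta$. The last term in (4) then tends to zero uniformly, and

$$\gamma_1*\mu_0=\sum_{i,j}\nu_{ij}\,\gamma_{s_{i-1}}(\cdot-j\delta_i).$$

Since $\|\nu_i\|_*\le e\|\mu_{i-1}\|_*$, Hölder's inequality gives

$$\sum_j|\nu_{ij}|^{1/3}\le\|\nu_i\|_*^{1/3}\Big(\sum_je^{-|j|\delta_i/2}\Big)^{2/3}\le C\,2^{-i/3}.$$

Hence, $\gamma_1*\mu_0$ is a Gaussian series with widths in $[1/2,1]$ and coefficients in $\ell^{1/3}$.

Now, let $\Theta:=\mathbf 1_{[0,\infty)}$ and $v:=\gamma_1*\Theta-\gamma_2*\Theta=\gamma_1*(\Theta-\gamma_{\sqrt3}*\Theta)$. Telescoping shows that, for $t\notin\{0,1\}$,

$$\mathbf 1_{[0,1]}(t)=(\gamma_1*\mathbf 1_{[0,1]})(t)+\sum_{k\ge1}\big(v(2^kt)-v(2^k(t-1))\big).$$

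The first part applies to both $\gamma_1*\mathbf 1_{[0,1]}$ and $v$. Dilation by $2^k$ preserves the coefficients and divides the widths by $2^k$. Since $\sum_k2^{-k\beta}<\infty$, the claimed summability follows. In particular, $\sum_k|a_k|\sigma_k<\infty$, so (3) converges absolutely almost everywhere. ∎

The coefficients in (3) decay only after multiplication by a power of the widths. For continuous targets, one integration supplies this factor.

**Lemma 2.** *Every spline $f$ on $\mathcal D$ can be written as*

$$f(x)=\sum_ka_k\,e^{-q_k(x)}\quad\text{with}\quad\sum_k|a_k|^{1/3}<\infty,\tag{5}$$

*where the $q_k$ are quadratics that are nonnegative on $\mathbb R^n$.*

*Proof.* The functions of the form (5) on $\mathcal D$ form an algebra $\mathcal G$ that contains the constants. For $y\in[0,1]^r$, we have

$$\min_j y_j=\int_{\mathbb R}\mathbf 1_{[0,1]}(t)\prod_{j=1}^r\mathbf 1_{[0,1]}(y_j-t)\,dt.$$

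Insert (3) into all $r+1$ factors. The term with indices $k_0,\dots,k_r$ is $a_{k_0}\cdots a_{k_r}e^{-P(y,t)}$, where $P$ is a nonnegative quadratic in $(y,t)$. Its $t^2$-coefficient is $\omega=\sum_j\sigma_{k_j}^{-2}$. Therefore,

$$\int_{\mathbb R}e^{-P(y,t)}dt=\sqrt{\pi/\omega}\;e^{-\min_tP(y,t)},\qquad\omega^{-1/2}\le\prod_{j=0}^r\sigma_{k_j}^{1/(r+1)},$$

and $\min_tP(y,t)$ is a nonnegative quadratic in $y$. The cube roots of the absolute values of the new coefficients sum to at most

$$\pi^{1/6}\Big(\sum_k|a_k|^{1/3}\sigma_k^{1/(3r+3)}\Big)^{r+1}<\infty.$$

This also justifies the termwise integration. After shifting and scaling, we see that every minimum of finitely many affine functions belongs to $\mathcal G$.

A piecewise affine spline becomes concave when a large multiple of $\sum_j|b_j|$ is subtracted, where the affine functions $b_j$ define the facets of its regions. It is thus a difference of two such minima and belongs to $\mathcal G$.

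Finally, every spline is a polynomial in piecewise affine splines [13]. To see this, choose a triangulation that refines the partition, and let $d\ge1$ bound the degrees of the pieces. On each simplex, $f$ is a unique homogeneous polynomial of degree $d$ in the barycentric coordinates. By continuity, two simplices assign the same coefficient to each monomial supported on their common face. Hence, $f$ is a polynomial in the hat functions of the triangulation. ∎

It remains to distribute the neurons over the terms of (5), similarly to the budgeting in [9], [10].

**Theorem 3.** *For every $n$ and every spline $f$ on a polytope in $\mathbb R^n$, there is a constant $C$ such that, for all $w\ge1$,*

$$E_w(f;\mathrm{ReLU})\le C\,w^{-2}.$$

*Proof.* For $K\ge1$, interpolate $e^{-t}$ linearly at the nodes $t_i:=2\ln(K/i)$, $i=1,\dots,K$, and continue with a constant for $t\ge t_1$. On $[0,\infty)$, the interpolant is a constant plus a linear combination of the $K-1$ functions $\max\{0,t_i-t\}$ with $i<K$.

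The interval $[t_{i+1},t_i]$ has length at most $2/i$, and the second derivative of $e^{-t}$ on it is at most $(i+1)^2/K^2$. The error there is thus at most $\frac18(2/i)^2(i+1)^2/K^2\le2/K^2$. For $t\ge t_1$, it is at most $1/K^2$.

Take (5) with all $a_k\ne0$, and put $S:=\sum_k|a_k|^{1/3}$. Apply the interpolant to $t=q_k(x)$ with

$$K_k:=\lfloor w|a_k|^{1/3}/S\rfloor+1.$$

This uses $\sum_k(K_k-1)\le w$ neurons. The constants form an absolutely convergent series, which becomes the output bias. The total error is at most $\sum_k2|a_k|/K_k^2\le2S^3/w^2$. ∎

Each nonconstant neuron in this network is active on an ellipsoid or an elliptic cylinder. These neurons generalize the ones in [1, Thm. 1], which are active on intervals.

### C. Solution to Problem 1 for smooth activations

With an exponential tail, one neuron can imitate a whole Gaussian, so only the number of terms matters. We will express the spline through the signs of its facet equations and then smooth these signs.

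This requires care. For three concurrent lines in the plane, the indicators $\prod_{j=1}^3(1\pm\operatorname{sign}b_j)/2$ of the six sectors sum to $1$. After any odd smoothing of the sign, they sum to $3/4$ at the vertex. The next lemma avoids this defect by using a monomial basis of the kind introduced by Varchenko and Gel'fand [14].

**Lemma 4.** *Let $f$ be a spline on $\mathcal D$, and let $b_1,\dots,b_K$ be nonconstant affine functions whose zero sets contain all facets of its regions. There is a polynomial*

$$F(x,z)=\sum_{I\subseteq\{1,\dots,K\},\ |I|\le n}p_I(x)\,z^I,\qquad z^I:=\prod_{j\in I}z_j,$$

*such that $F(x,z)=f(x)$ for all $x\in\mathcal D$ and all $z\in\mathbb R^K$ that satisfy $z_j=\operatorname{sign}b_j(x)$ whenever $b_j(x)\ne0$.*

*Proof.* Let $Z\subseteq\{\pm1\}^K$ be the set of sign vectors attained in $\mathcal D$, and let $f_z$ be the piece of $f$ on the cell with sign vector $z$. Order the sets $I$ by $\sum_{j\in I}2^j$. Call $I$ *standard* if $z^I$, as a function on $Z$, is not a linear combination of earlier monomials. The standard monomials form a basis of the functions on $Z$.

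If $I$ is not standard and $j\notin I$, multiplying its relation by $z_j$ shows that $I\cup\{j\}$ is not standard. Hence, all subsets of a standard set $I$ are standard. Their $2^{|I|}$ monomials are linearly independent, so all $2^{|I|}$ sign patterns occur on $I$. Since $n+1$ hyperplanes cut $\mathbb R^n$ into fewer than $2^{n+1}$ cells, we get $|I|\le n$. Expanding $z\mapsto f_z$ in the standard basis now defines $F$.

Fix $x\in\mathcal D$, let $J:=\{j: b_j(x)=0\}$, and fix $z_j=\operatorname{sign}b_j(x)$ for $j\notin J$. As a function of $z_J$, the difference $F(x,z)-f(x)$ is a linear combination of standard monomials.

Take any $z'\in Z$ and a point $x'\in\mathcal D$ with this sign vector. On the segment from $x$ to $x'$, the points close to $x$ have the signs $z'_J$ on $J$ and the fixed signs elsewhere. By continuity of $f$, the difference vanishes at $z_J=z_J'$. It thus vanishes on all of $Z$, and so all its coefficients are zero. ∎

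**Theorem 5.** *Let $g$ have an exponential tail. For every spline $f$ on a polytope in $\mathbb R^n$,*

$$E_w(f;g)\le C\exp\big(-c\,w^{1/(2n)}\big).$$

*Proof.* We approximate the sign by the classical sinc quadrature [15]. The function $\phi(s):=\frac2{\sqrt\pi}\exp(s-e^{2s})$ is entire and has integral one. It is bounded by $Ce^{-|\operatorname{Re}s|}$ for $|\operatorname{Im}s|\le\pi/8$. Poisson summation therefore gives

$$\Big|\frac1L\sum_{k\in\mathbb Z}\phi(s+k/L)-1\Big|\le Ce^{-\pi^2L/4}$$

for all real $s$ and all integers $L\ge1$. Substitute $s=\ln|t|$ and truncate the sum. This shows that

$$S_L(t):=\frac{2t}{\sqrt\pi L}\sum_{|k|\le2L^2}e^{k/L}\exp(-e^{2k/L}t^2)$$

satisfies $|S_L|\le C$ on $\mathbb R$, and $|S_L(t)-\operatorname{sign}t|\le Ce^{-L}$ for $e^{-L}\le|t|\le1$.

Scale the functions in Lemma 4 such that $|b_j|\le1$ on $\mathcal D$, and define

$$f_L(x):=F\big(x,S_L(b_1(x)),\dots,S_L(b_K(x))\big).$$

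For $x\in\mathcal D$, let $J:=\{j:|b_j(x)|<e^{-L}\}$ and consider the linear system

$$x'\in\mathcal D,\qquad b_j(x')=0\ \ (j\in J),\qquad\operatorname{sign}(b_j(x))\,b_j(x')\ge0\ \ (j\notin J).$$

The point $x$ violates it by at most $e^{-L}$. Only finitely many such systems exist, and the violation of each infeasible one has a positive minimum on $\mathcal D$. For large $L$, the system is thus feasible, and (F1) provides a solution with $|x'-x|\le Ce^{-L}$.

Put $z_j:=S_L(b_j(x))$ for $j\in J$ and $z_j:=\operatorname{sign}b_j(x)$ otherwise. Lemma 4 gives $F(x',z)=f(x')$. Since $f$ is Lipschitz and $F$ is Lipschitz on bounded sets, we obtain $|f_L(x)-f(x)|\le Ce^{-L}$.

Because $|I|\le n$, the function $f_L$ is a sum of $O(L^{2n})$ terms $p\,e^q$, where $q$ is a quadratic and $p$ is a polynomial of bounded degree. Replace each $x_i$ in $p$ by $(e^{\eta x_i}-1)/\eta$ and let $\eta\to0$. This shows that $f_L$ is a uniform limit of linear combinations of $O(L^{2n})$ exponentials of quadratics. Finally,

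$$g_1^{-1}e^{g_2T}\big(g(q/g_2-T)-g_0\big)\to e^q$$

uniformly on $\mathcal D$ as $T\to\infty$. Hence, $E_w(f;g)\le Ce^{-L}$ whenever $w\ge CL^{2n}$. ∎

For $n=1$, this is the root-exponential order that is optimal for sums of Gaussians [11]. Both theorems apply directly to $V_N$ and to the entries of $\pi$. The construction from [1, Thm. 4 and Cor. 6] transfers them to the Q-function without increasing the dimension.

**Corollary 6.** *Let $N\ge2$, and let $g$ be ReLU or have an exponential tail. For networks with quadratic inputs in $(x,u)$, we have*

$$E_{w+1}(Q_N;g)\le E_w(V_{N-1};g)$$

*on the set of feasible pairs. If a network approximates $Q_N$ within $\varepsilon$, then each of its feasible minimizers $\hat u$ at $x$ satisfies $|\hat u-\pi(x)|^2\le2\varepsilon/\lambda_{\min}(R)$.*

*Proof.* Substituting $Ax+Bu$ keeps all preactivations quadratic. One further neuron supplies $\ell=\max\{0,\ell\}$ or, in the limit, $\ell=\lim_{\eta\to0}(e^{\eta\ell}-1)/\eta$. By strong convexity,

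$$\lambda_{\min}(R)\,|\hat u-\pi(x)|^2\le Q_N(x,\hat u)-Q_N(x,\pi(x))\le2\varepsilon.\qquad∎$$

### D. Solution to Problem 2

Lower bounds need an assumption, since some OVFs are simply quadratic. We require a vertex of the unconstrained region at which the constraints interact.

**Assumption 1.** There is a state $x^*$ at which exactly $n$ entries of $\bar y$ in (2) vanish and all others are negative. These entries form an invertible affine map $y(x)$. For the corresponding rows $G_*$ of $G$, the matrix $M:=G_*H^{-1}G_*^\top$ is nonsingular and has no zero in its first row.

**Lemma 7.** *Under Assumption 1, a neighborhood of $x^*$ is feasible, and on it $V_N(x)=q_0(x)+\psi(y(x))$ with*

$$\psi(y):=\max_{\lambda\ge0}\ 2\lambda^\top y-\lambda^\top M\lambda.\tag{6}$$

*The function $\psi$ is a quadratic form on each of the cones*

$$\mathcal C_I:=\operatorname{cone}\big(\{Me_i:i\in I\}\cup\{-e_i:i\notin I\}\big),$$

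*which tile $\mathbb R^n$. The jump of $\partial_1^2\psi$ across $\{y_1=0\}$ is, almost everywhere,*

$$\frac2{M_{11}}\,\mathbf 1\{y_2<0,\dots,y_n<0\}.\tag{7}$$

*Proof.* Drop all other constraints in (2). By duality, the remaining minimum equals (6). Its optimality conditions are

$$y=M\lambda-\mu,\qquad\lambda,\mu\ge0,\qquad\lambda^\top\mu=0.\tag{8}$$

Since $M\succ0$, they have a unique solution for every $y$. This solution is linear on each $\mathcal C_I$ and hence Lipschitz. The minimizer $\zeta=-H^{-1}G_*^\top\lambda$ tends to zero as $x\to x^*$, so it also satisfies the dropped constraints near $x^*$. Moreover, $\psi=\lambda^\top M\lambda$.

The only generators with first entry zero are $-e_2,\dots,-e_n$. Thus, the only facet in $\{y_1=0\}$ is the one between $\mathcal C_\emptyset$, where $\psi=0$, and $\mathcal C_{\{1\}}$, where $\psi=y_1^2/M_{11}$. ∎

We first provide the benchmark for Theorem 3. It follows from established ideas for ridge functions, namely translation invariance and projection onto polynomials (cf. [16]–[18]).

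**Lemma 8.** *Let Assumption 1 hold and let $1\le r<n$. If $\Phi$ is a quadratic plus a sum of $w$ continuous functions, each depending on $r$ linear forms, then*

$$\|V_N-\Phi\|_{L^2(\mathcal F_N)}\ge c\,w^{-\frac{n+4}{2(n-r)}}.$$

*Proof.* Let $\Delta_vf:=f(\cdot+v)-f$ and $D_h:=\prod_v\Delta_{hv}^3$, where $v$ ranges over the $2n$ generators in Lemma 7. We claim that $\Lambda:=D_1\psi$ has compact support and is not zero.

If $|y|$ is large, then some entry of $(\lambda,\mu)$ in (8) is large. It stays positive at all shifted points involved in $D_1\psi(y)$. From each of these points, the ray along the corresponding generator $v$ stays in one cone, so $\Delta_v^3\psi$ vanishes there. This gives $\Lambda(y)=0$.

Next, write $\Lambda=\sum_zc_z\psi(\cdot+z)$ with distinct shifts $z$. Not all $c_z$ vanish, since the Fourier symbol of $D_1$ is not identically zero. By (7), the jump of $\partial_1^2\Lambda$ across a suitable hyperplane $\{y_1=t\}$ is a nontrivial combination of indicators of distinct shifted orthants. These indicators are linearly independent, because their mixed derivatives are distinct point masses. Hence, $\Lambda\ne0$.

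By homogeneity, we may rescale the coordinates $y$ such that Lemma 7 applies on $2\mathbb B$. Let $\varepsilon$ be the $L^2$ error there. Let $\mathcal S$ be the translation-invariant space of all sums of continuous functions of the same $w$ tuples of linear forms. Since $D_h$ annihilates quadratics, $D_h\Phi\in\mathcal S$. Further, $D_h\psi=h^2\Lambda(\cdot/h)$.

For small $h$, choose $K\ge ch^{-n}$ translates of $\Lambda(\cdot/h)$ with disjoint supports in $\frac12\mathbb B$, and normalize them in $L^2(\mathbb B)$. They are orthonormal, and each lies within $C\varepsilon h^{-2-n/2}$ of $\mathcal S$. By (F4), each also lies within $1/4$ of the polynomials of degree at most $k:=\lceil C/h\rceil$. Let $\Pi$ be the orthogonal projection onto these polynomials.

The orthogonal projection onto the functions of $r$ linear forms is, after a rotation, an average over the remaining coordinates $y''$. It maps $(y')^\alpha(y'')^\beta$ to a multiple of $(y')^\alpha(1-|y'|^2)^{|\beta|/2}$, and this multiple is zero for odd $|\beta|$. It therefore preserves the range of $\Pi$ and, being self-adjoint, commutes with $\Pi$. Consequently,

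$$\dim\Pi\mathcal S\le w\binom{k+r}r\le Cwh^{-r}.$$

If $C\varepsilon h^{-2-n/2}\le1/4$, then all $K$ orthonormal functions lie within $1/2$ of $\Pi\mathcal S$. Bessel's inequality then gives $\dim\Pi\mathcal S\ge3K/4$. This is impossible for $h=c'w^{-1/(n-r)}$ with a sufficiently small $c'$. For this $h$, we conclude that $\varepsilon\ge ch^{2+n/2}$. ∎

Networks without curved neurons are covered by $r=2$. They are strictly slower than those in Theorem 3 for $n\ge5$. Networks with ordinary inputs and any continuous activation are covered by $r=1$, and they are strictly slower for $n\ge3$.

The final theorem admits arbitrary curved neurons and arbitrary weights. It shows that Theorem 5 has no analogue for ReLU.

**Theorem 9.** *There is an absolute constant $\alpha<\infty$ such that, for every $n\ge3$ and every MPC problem satisfying Assumption 1,*

$$E_w(V_N;\mathrm{ReLU})\ge c\,w^{-\alpha}.$$

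*Proof.* Near a point with $y_1=y_2=y_3=0$ and $y_4,\dots,y_n<0$, we have $\mu_i>0$ and thus $\lambda_i=0$ for $i\ge4$. There, $\psi$ is the function (6) for the leading $3\times3$ block of $M$. Restrict to a three-dimensional slice, rescale, and use $\max\{0,q\}=(q+|q|)/2$. We may then assume that $n=3$ and that

$$e:=p_0+\sum_{j=1}^wc_j|q_j|-\psi$$

satisfies $|e|\le\varepsilon$ on $[-2,2]^3$, where $p_0$ is a quadratic, $\|q_j\|=1$, and $0<\varepsilon\le1$.

Call a quantity *small* if it is at most $Cw^a\varepsilon^b$ with absolute exponents $a,b>0$. It suffices to bound one small quantity from below by a positive constant. We may therefore assume that each of the finitely many small quantities below is less than any prescribed constant. On a cube $[-1,1]^k$, write $f\approx f'$ if $|f-f'|$ is small outside a set of small volume.

We will repeatedly use the following observation.

$(*)$ Let $T$ be a step function on a segment. Let $U,U'$ be disjoint relatively open sets that together contain all its jumps, and let $|T|\le\eta$ outside $U\cup U'$. Suppose that $U$ consists of $k$ intervals and contains neither end of the segment. Then, the sum of the jumps within $U$ has absolute value at most $2k\eta$, because the ends of these intervals lie outside $U\cup U'$.

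*Step 1: Passing to signs.* Let $\chi:=\partial_1^2\psi$. Let $\mathcal Q$ consist of the $q_j$ and of normalized linear equations for the facets of the cones $\mathcal C_I$. Away from their zeros,

$$T:=\partial_1^2e=\beta_0+\sum_j\beta_j\operatorname{sign}q_j-\chi$$

with constants $\beta_j$. Put $\delta:=\varepsilon^{1/3}$. If $y\in[-1,1]^3$ satisfies $|q(y)|\ge\delta$ for all $q\in\mathcal Q$, then $e$ is a quadratic on a ball of radius $c\delta$ around $y$. A second difference gives $|T(y)|\le C\varepsilon/\delta^2=C\delta$.

*Step 2: Removing curved surfaces.* For a unit quadratic $q$, let $d(q)$ be its distance from the compact set of unit quadratics that are products of two real affine functions. For unit quadratics $q,q'$, let $\rho_{q,q'}(y,y')$ be the resultant in $t$, with formal degrees two, of $q(y+t(y'-y))$ and $q'(y+t(y'-y))$. It is a polynomial of degree at most eight in $(y,y')$.

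If $\rho_{q,q'}\equiv0$, then the degree-two homogenizations of $q$ and $q'$ have a common zero on every line in complex projective space. They must then have a common factor, since a generic line misses a set of codimension two. Their greatest common divisor can be taken real. Hence, either $q'=\pm q$ or both are products of real affine functions. In both cases, $d(q)=d(q')$. By (F3),

$$|d(q)-d(q')|^\kappa\le C\|\rho_{q,q'}\|\tag{9}$$

with an absolute $\kappa$.

Put $\theta:=\delta^{1/(2\kappa)}$. One of the intervals $(i\theta,(i+1)\theta)$, $i=0,\dots,w$, contains no $d(q_j)$. Call the members of $\mathcal Q$ below this gap *near* and the others *far*. The facet equations are near. By (9), each pair of a near and a far member has $\|\rho_{q,q'}\|\ge c\sqrt\delta$.

If $|q|<\delta$ and $|q'|<\delta$ at a common point of a segment $[y,y']$ in the cube, then $|\rho_{q,q'}(y,y')|\le C\delta$. Indeed, changing the two constant terms by less than $\delta$ creates a common root. By (F2), the following therefore holds for all $(y,y')$ outside a set of small volume: the subsets

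$$U:=\bigcup_{q\text{ far}}\{|q|<\delta\},\qquad U':=\bigcup_{q\text{ near}}\{|q|<\delta\}$$

of $[y,y']$ are disjoint and contain neither $y$ nor $y'$.

By $(*)$, the values of $\sum_{q_j\text{ far}}\beta_j\operatorname{sign}q_j$ at such points $y$ and $y'$ differ by at most $Cw\delta$. Fixing a suitable $y'$ by Fubini's theorem, we see that this sum is $\approx$ a constant.

Each near $q_j$ lies within $w\theta$ of a product $b_jb_j'$ of affine functions. By (F2), their signs differ only on a set of small volume. Since Step 1 and (F2) give $T\approx0$, we arrive at

$$\chi\approx\beta+\sum_{q_j\text{ near}}\beta_j\operatorname{sign}(b_jb_j').\tag{10}$$

*Step 3: Taking a jump removes one factor.* By a *sum of order $s$*, we mean a linear combination of $O(w)$ signs of products of at most $s$ affine functions. Let $f$ be a fixed function on $[-1,1]^k$, $k\in\{2,3\}$, that is constant on the cells of a fixed hyperplane arrangement. Let $f'(z):=f(0^+,z)-f(0^-,z)$. We claim that if $f\approx S$ for a sum $S$ of order $s\in\{1,2\}$, then $f'\approx S'$ for a sum $S'$ of order $s-1$.

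We may assume that no term of $S$ has two proportional factors. Let $\mathcal L$ consist of $y_1$ and all normalized affine functions that occur in $S$ or in the arrangement. Suppose that $|S-f|\le\eta$ outside a set of volume at most $\nu$, where $\eta,\nu>0$ are small. Put $\delta':=C\nu^{1/k}$ with a sufficiently large $C$. If $|b(y)|\ge\delta'$ for all $b\in\mathcal L$, then $S-f$ is constant on a neighborhood of $y$ in the cube whose volume exceeds $\nu$. Hence, $|S(y)-f(y)|\le\eta$.

Split $\mathcal L$ into near and far members as before, now using a gap of length $\sqrt{\delta'}$ in the values $\min_\pm\|b\pm y_1\|$. For near members, these values are small. Thus, every fixed hyperplane other than $\{y_1=0\}$ is far. Moreover, each near $b$ has $|\partial_1b|\ge1/2$ and vanishes on a graph $y_1=h_b(z)$, where $h_b$ is affine and $|h_b|\le1/2$ on $[-1,1]^{k-1}$.

For near $b$ and far $b'$, the function $b'-(\partial_1b'/\partial_1b)\,b$ depends only on $z$. Its norm is at least $\min_\pm\|b'\pm b\|/\sqrt2\ge\sqrt{\delta'/2}$. Its absolute value at $z$ is at most $3\delta'$ whenever $|b|,|b'|<\delta'$ at a common point of $[-1,1]\times\{z\}$. By (F2), this happens for some pair only for $z$ in a set of small volume.

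For almost every other $z$, apply $(*)$ to $S-f$ on this segment. Here, $U$ is formed by the sets $\{|b|<\delta'\}$ of the near members, and $U'$ by those of the far members. It follows that the jumps at near hyperplanes have a sum of absolute value at most $Cw\eta$.

The function $f$ contributes $-f'(z)$ to this sum. A near factor $b$ in a term $\beta\operatorname{sign}(bp)$ of $S$ contributes

$$2\beta\operatorname{sign}(\partial_1b)\operatorname{sign}p(h_b(z),z).$$

These contributions form a sum of order $s-1$, which proves the claim.

*Step 4: Conclusion.* Apply Step 3 to (10), first across $\{y_1=0\}$ and then across $\{y_2=0\}$. By (7), the function $(2/M_{11})\mathbf 1\{y_3<0\}$ is $\approx$ a constant on $[-1,1]$. However, it differs from every constant by at least $1/M_{11}$ on an interval of length one. Hence, some small quantity is bounded from below, i.e., $Cw^a\varepsilon^b\ge c$. This proves the theorem, with $\alpha$ the largest of the finitely many ratios $a/b$ that occurred. ∎

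## IV. Examples

### A. Coupled inputs

Let $N=1$, $A=B=Q=I_n$, and $R=I_n+\mathbf 1\mathbf 1^\top$, and let the terminal cost be $|x|^2$. We constrain the input to $[-1,1]^n$ and both states to $[-n-3,n+3]^n$. Then, $H=2I_n+\mathbf 1\mathbf 1^\top$, and the unconstrained optimum is $u=-H^{-1}x$.

At $x^*=-(n+2)\mathbf 1$, this input equals $\mathbf 1$, and exactly the $n$ upper input bounds are tight. We obtain $y(x)=-H^{-1}x-\mathbf 1$ and

$$M=H^{-1}=\frac12\Big(I_n-\frac1{n+2}\mathbf 1\mathbf 1^\top\Big).$$

Thus, Assumption 1 holds. The table lists the resulting bounds on the width needed for a uniform error $\varepsilon\to0$.

| Hidden layer | $n=5$ | $n=10$ | Result |
|---|---|---|---|
| Ordinary inputs, any continuous activation | $\Omega(\varepsilon^{-8/9})$ | $\Omega(\varepsilon^{-9/7})$ | Lemma 8 |
| Quadratic inputs, flat neurons | $\Omega(\varepsilon^{-2/3})$ | $\Omega(\varepsilon^{-8/7})$ | Lemma 8 |
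| Quadratic inputs, ReLU, upper bound | $O(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1/2})$ | Theorem 3 |
| Quadratic inputs, ReLU, lower bound | $\Omega(\varepsilon^{-1/\alpha})$ | $\Omega(\varepsilon^{-1/\alpha})$ | Theorem 9 |
| Quadratic inputs, tanh | $O(\log^{10}(1/\varepsilon))$ | $O(\log^{20}(1/\varepsilon))$ | Theorem 5 |

### B. Decoupled inputs

Now choose $R=I_n$ instead. Then, $V_1$ is a sum of $n$ scalar OVFs with three regions each. By [1, Cor. 3], $6n$ flat neurons describe it exactly. At $x^*=-2\cdot\mathbf 1$, Assumption 1 fails only because $M=I_n/2$ has zeros in its first row. The coupling condition therefore cannot simply be dropped.

## V. Conclusions and Outlook

Curved neurons are useful even though the partitions of linear MPC are polyhedral. They give the architecture from [1] the rate $w^{-2}$ in every dimension (Thm. 3), which flat neurons in general cannot reach for $n\ge5$ (Lem. 8). With smooth activations, they reduce the required width to a power of $\log(1/\varepsilon)$ (Thm. 5), which is in general impossible with ReLU for $n\ge3$ (Thm. 9).

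Two matters remain open. First, we have only located the optimal ReLU exponent between $2$ and an unspecified absolute constant. Second, the results are asymptotic in the accuracy. The constants may grow quickly with the dimension and the number of regions, and Theorem 5 does not control the weights. Whether training realizes these gains at moderate widths calls for a numerical study.
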